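# ON THE UNIQUENESS OF THE NEARLY ABSORBING SHAPE CONDITION IN SELF-ORGANIZING MAPS WITH INNER PRODUCT LEARNING

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns self-organizing maps with a one-dimensional node array, nearest-neighbor updates and inner product learning. Hoshino proved that, under sign assumptions on certain inner products, an obtuse angle formed by three consecutive node values is nearly absorbing. We show that this is the only condition of its kind. Consider a nontrivial condition on the similarity class of $N\ge3$ consecutive, affinely independent values in a space of dimension at least $N$. Suppose it is nearly absorbing for inputs of every length, at least when all inner products are positive. Then $N=3$ and the condition is Hoshino's, up to the treatment of right angles. This uniqueness is false for linear learning. We also show that changing the condition does not allow the sign assumptions to be dropped: in dimension at least three and for a learning rate below one, unit inputs carry any state with distinct unit values exactly to any other. This fails for every learning rate above one.

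2020 *Mathematics Subject Classification.* 68T05, 93B05.
*Key words and phrases.* Self-organizing maps, inner product learning, nearly absorbing state, controllability.

## 1. The inner product learning model and conditions on consecutive nodes

In Kohonen's self-organizing map [8], a class of states is called absorbing if learning cannot leave it. For linear learning with scalar inputs, the monotone states form such a class; see Cottrell and Fort [2]. Fort and Pagès [4] showed that this strong form of self-organization fails for chains and eight-neighbor grids with inputs in a square. For multidimensional linear learning without neighbors, Bouton and Pagès [1] proved irreducibility on open sets, and the survey [3, Section 5.1] records the expectation of irreducibility when neighbors are present. Hoshino studied the weaker notion of a nearly absorbing class, in which a few nodes are excepted at each update, for linear learning [5] and for inner product learning [6]. We ask how far the result of [6] can be improved.

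We use the model of [6] with normalized values.

(i) The *nodes* form the set $I=\{1,\dots,N\}$, where $N\ge3$. We put $N_1(j)=\{i\in I: |i-j|\le1\}$.

(ii) The *values* lie on the unit sphere $S$ of a real inner product space $H$. A *model function*, or *state*, is a mapping $m:I\to S$.

(iii) An *input* is a vector $x\in H$. A *winner* for $(m,x)$ is a node $j$ maximizing $\langle m(j),x\rangle$.

(iv) The *learning rate* is $\alpha>0$. The updated model function $m'$ is obtained by applying
$$T_x(z)=\frac{z+\alpha x}{\|z+\alpha x\|}$$
to $m(i)$ whenever $i\in N_1(j)$ for some winner $j$ and $m(i)+\alpha x\ne0$. The other values are unchanged.

Theorem 3.1 of [6] is the following statement. Suppose that $j$ is the unique winner and that
$$\langle m(i),m(i+2)\rangle\ge0\ \text{ for all } i,\qquad \langle m(i),x\rangle\ge0\ \text{ for } 1\le|i-j|\le2. \tag{1.1}$$
Then, for $|i-j|\neq2$, the inequality
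$$\langle m(i-1)-m(i),\,m(i+1)-m(i)\rangle<0 \tag{1.2}$$
passes from $m$ to $m'$. The same is true with $\le$ in place of $<$.

A window of consecutive nodes does not move if the winner is at distance at least two from it. The excepted case is that of a winner adjacent to the window. Thus the theorem says that (1.2) is preserved whenever the winner lies inside the window. In that situation the window evolves as an array of its own. To study a condition on $N$ consecutive nodes, we therefore use an array of length $N$.

Inequality (1.2) depends only on the similarity class of the values. To describe all such conditions, let $\mathcal E$ be the space of symmetric $N\times N$ matrices with zero diagonal, and put $D(m)_{il}=\|m(i)-m(l)\|^2$. We use the same notation for tuples in a Euclidean space. By Schoenberg's criterion [10], the matrices of affinely independent tuples form the open convex cone
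$$\mathcal D=\Big\{D\in\mathcal E:\ u^{\mathsf T}Du<0\text{ for all }u\ne0\text{ with }\textstyle\sum_i u_i=0\Big\}.$$
Three distinct points of $S$ are always affinely independent.

**Definition 1.1.** A *shape condition* is a set $P\subset\mathcal D$ with $\lambda P=P$ for all $\lambda>0$. It is *nearly absorbing* if $D(m)\in P$ and $D(m')\in\mathcal D$ imply $D(m')\in P$ whenever the winner is unique and
$$\langle m(i),m(l)\rangle>0,\qquad\langle m(i),x\rangle>0\qquad(i,l\in I). \tag{1.3}$$

No regularity of $P$ is assumed. Since (1.3) implies (1.1), this definition asks for less than [6] proves about (1.2). As in [6], the length of $x$ is arbitrary.

Theorem 3.4 shows that, for $\dim H\ge N$, inequality (1.2) is the only nontrivial nearly absorbing shape condition, up to right angles. Theorem 4.1 shows that, for $\dim H\ge3$ and without sign assumptions, no nontrivial condition on distinct values is preserved, whether it is a shape condition or not. The following example shows that the uniqueness depends on the learning mapping.

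**Example 1.** Consider linear learning, in which the winner is the node nearest to $x$ and $T_x(z)$ is replaced by $z+\lambda(x-z)$ with $0<\lambda<1$. Put $r_i=\|m(i)-x\|^2$. If nodes $i$ and $l$ both move, then $D'_{il}=(1-\lambda)^2D_{il}$. If only $i$ moves, then
$$D'_{il}=(1-\lambda)D_{il}+\lambda r_l-\lambda(1-\lambda)r_i.$$
Let $Q=D_{13}-D_{23}$ for $N=3$, and let $Q=D_{13}+D_{24}-D_{23}$ for $N=4$. Substitution gives $Q'\ge(1-\lambda)Q$ if the winner is an end node, and $Q'\ge(1-\lambda)^2Q$ otherwise. Hence linear learning with a unique winner preserves both shape conditions $Q>0$. By Theorem 3.4, neither is nearly absorbing for inner product learning when $\dim H\ge N$. □

Moving nodes by explicit input sequences is a familiar device in this subject; see [1, 2]. We also borrow two standard ideas from geometric control theory [7]: conjugating reversible motions, and passing from approximate to exact reachability through an open reachable set.

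## 2. Local behavior of a nearly absorbing condition at its boundary

In Sections 2 and 3, we assume that $\dim H\ge N$ and that $P$ is a nonempty nearly absorbing shape condition. Its closure in $\mathcal D$ is denoted by $\overline P$.

We give $\mathcal E$ the inner product $w\cdot E=\sum_{i<l}w_{il}E_{il}$. A nonzero $w\in\mathcal E$ is a *normal* at $D\in\overline P$ if the open ball with center $D-w$ and radius $|w|$ misses $\overline P$. In that case $w\cdot\gamma'(0)\ge0$ for every differentiable curve $\gamma:[0,t_0)\to\overline P$ starting at $D$. If $\overline P\ne\mathcal D$, a normal exists: take a point outside $\overline P$ and close to a boundary point, and then a nearest point of $\overline P$.

We use the following theorem of Bony and Brezis; see [9].

> *Let $X$ be a smooth vector field on $\mathcal D$. Suppose that $w\cdot X(D)\ge0$ for every $D\in\overline P$ and every normal $w$ at $D$. Then a forward integral curve of $X$ starting in $\overline P$ stays in $\overline P$ as long as it stays in $\mathcal D$.*

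For $u,v\in\mathbb R^N$, define elements of $\mathcal E$ by
$$[u,v]_{il}=(u_i-u_l)(v_i-v_l),\qquad (L_uD)_{il}=(u_i+u_l)D_{il}.$$
Let $\delta_l$, $\chi_j$ and $\mathbf 1$ be the indicator vectors of $\{l\}$, $N_1(j)$ and $I$. With $w\in\mathcal E$ we associate the symmetric bilinear form $\beta(u,v)=w\cdot[u,v]$ and the matrix
$$M_{jl}=-\beta(\chi_j,\delta_l)=\begin{cases}\ \ \sum_{i\in N_1(j)}w_{il},& l\notin N_1(j),\\[2pt] -\sum_{i\notin N_1(j)}w_{il},& l\in N_1(j).\end{cases} \tag{2.1}$$
Since $\beta(\cdot,\mathbf 1)=0$, every row of $M$ has sum zero. The symmetry of $\beta$ gives
$$\sum_{l\in N_1(n)}M_{jl}=\sum_{l\in N_1(j)}M_{nl}\qquad(j,n\in I). \tag{2.2}$$
We call $w$ *positive* if $M_{jl}\ge0$ for all $j\ne l$. We call $C\subset I$ a *code* if the blocks $N_1(j)$, $j\in C$, partition $I$.

**Lemma 2.1.** *Let $w$ be positive.*

(a) *If $C$ is a code, $j\in C$ and $l\notin C$, then $M_{jl}=0$.*

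(b) *If the first row of $M$ vanishes and $M_{21}=0$, then $M=0$.*

(c) *Suppose that $M=0$. If $N\not\equiv2\pmod 3$, or if $w\cdot D=0$ for some $D\in\mathcal D$, then $w=0$.*

*Proof.* (a) We have $\sum_{j\in C}M_{jl}=-\beta(\mathbf 1,\delta_l)=0$, and all terms are nonnegative.

(b) Equation (2.2) with $n=1$ gives $M_{j1}+M_{j2}=0$. Hence $M_{j1}=0$ for $j\ge3$, so the whole first column vanishes. Suppose that rows $1,\dots,i$ vanish, where $i<N$. Equation (2.2) with $j=i+1$ and $n=1,\dots,i$ gives successively $M_{i+1,2}=\dots=M_{i+1,i+1}=0$. Row $i+1$ is therefore nonnegative with sum zero, so it vanishes.

(c) The columns of the matrix of $\beta$ are orthogonal to all $\chi_j$. Such a vector is a multiple of $u=(1,-1,0,1,-1,0,\dots)$, and it is zero unless $N\equiv2\pmod3$. In that remaining case $\sum_i u_i=0$, and symmetry gives $w_{il}=cu_iu_l$ for $i\ne l$ and some constant $c$. Then $0=w\cdot D=\frac c2u^{\mathsf T}Du$ forces $c=0$. □

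We next compute the effect of a short input. Fix $D_0\in\mathcal D$, a node $j$, and $\xi\in\mathbb R^N$ with $\xi_j=1$ and $0<\xi_l<1$ for $l\ne j$. For small $\varepsilon>0$ and $D$ near $D_0$, the matrix $(1-\varepsilon D_{il})$ is positive definite with positive entries. It is the Gram matrix of a state $m$ with linearly independent values. Let $y$ be the vector in their span with $\langle y,m(i)\rangle=\xi_i$ for all $i$.

Replace $m(i)$ by the normalization of $m(i)+ty$ for $i\in N_1(j)$, call the result $m_t$, and put
$$\Phi_t(D)=D(m_t)/(2\varepsilon).$$
This is smooth in $(t,D)$ near $(0,D_0)$, and $\Phi_0(D)=D$. For small $t>0$, the state $m_t$ is the update of $m$ by $x=ty/\alpha$. Hence $\Phi_t$ maps points of $P$ near $D_0$ into $P$, and likewise for $\overline P$.

At $t=0$, the derivative of $m_t(i)$ is $\chi_j(i)(y-\xi_im(i))$. Differentiating the inner products gives
$$\frac{d}{dt}\Phi_t(D)\Big|_{t=0}=\varepsilon^{-1}[\chi_j,\xi]-L_{\chi_j\xi}D, \tag{2.3}$$
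where $\chi_j\xi$ is the entrywise product.

**Lemma 2.2.** *Let $w$ be a normal at $D$. Put $s_i=w\cdot L_{\delta_i}D$ and $\sigma_j=\sum_{i\in N_1(j)}s_i$. Then $w$ is positive, $w\cdot D=0$, and $\sigma_j\le0$ for all $j$. Moreover, for every code $C$,*
$$\sigma_j=0\quad(j\in C),\qquad s_i\ge0\quad(i\notin C). \tag{2.4}$$

*Proof.* Scale invariance gives $w\cdot D=0$, that is, $\sum_i s_i=0$. Write $\xi=\mathbf 1-h$ in (2.3). By continuity, for all $h\in[0,1]^N$ with $h_j=0$ and all small $\varepsilon>0$,
$$\sum_lM_{jl}h_l-\varepsilon\sum_{i\in N_1(j)}(1-h_i)s_i\ge0. \tag{2.5}$$
Letting $\varepsilon\to0$ shows that $w$ is positive. Taking $h=0$ gives $\sigma_j\le0$.

For a code $C$ we have $\sum_{j\in C}\sigma_j=0$, so each term vanishes. If $i\notin C$, choose $j\in C$ adjacent to $i$. Then $M_{ji}=0$ by Lemma 2.1(a), and (2.5) with $h=\delta_i$ gives $s_i\ge\sigma_j=0$. □

The next lemma lets us pass from $\overline P$ back to $P$.

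**Lemma 2.3.** *The interior of $\overline P$ is contained in $P$.*

*Proof.* Let $D$ be an interior point. If $w$ is orthogonal to all vectors (2.3), then (2.5) is an equality, and letting $\varepsilon\to0$ gives $M=0$. If also $w\cdot D=0$, then $w=0$ by Lemma 2.1(c). Thus these vectors and $D$ span $\mathcal E$.

Among the families $\Phi_t$ and the scaling $E\mapsto e^tE$, choose $\Phi^1,\dots,\Phi^n$ whose velocities at $D$ form a basis of $\mathcal E$. Then
$$\Psi(t_1,\dots,t_n)=(\Phi^1_{t_1})^{-1}\circ\dots\circ(\Phi^n_{t_n})^{-1}(D)$$
is a local diffeomorphism at $0$. For small $\eta>0$, the set $\Psi((0,\eta)^n)$ is open and contained in $\overline P$, so it meets $P$. Applying $\Phi^1_{t_1},\dots,\Phi^n_{t_n}$ to a point of the intersection gives $D\in P$. □

## 3. Uniqueness of the nearly absorbing shape condition

We treat three ranges of $N$ separately and then combine them.

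Two of the proofs place a small copy of a simplex on $S$. Identify $\mathbb R^{N-1}$ with a subspace of $H$ orthogonal to some $p\in S$. Given affinely independent points $z_1,\dots,z_N\in\mathbb R^{N-1}$, translate their circumcenter to the origin, so that all $\|z_i\|$ equal some $r$. Put
$$m_\varepsilon(i)=\sqrt{1-\varepsilon^2r^2}\,p+\varepsilon z_i. \tag{3.1}$$
Then $D(m_\varepsilon)=\varepsilon^2D(z)$. If $x$ is a positive multiple of $p+y$ with $y\in\mathbb R^{N-1}$, the winners are the nodes maximizing $\langle y,z_i\rangle$. For bounded $y$ and small $\varepsilon$, assumption (1.3) holds.

For $N=3$, put $F(D)=D_{12}+D_{23}-D_{13}$, so that (1.2) reads $F(D(m))<0$.

**Theorem 3.1.** *If $N=3$, then either $P=\mathcal D$ or*
$$\{D\in\mathcal D:F(D)<0\}\subset P\subset\{D\in\mathcal D:F(D)\le0\}. \tag{3.2}$$

*Proof.* Fix $\rho\in\mathbb R^3$ with $\rho_2>\max(\rho_1,\rho_3)$. Given $D=D(z)\in P$, let $y\in\mathbb R^2$ be the vector for which $\langle y,z_i\rangle-\rho_i$ is independent of $i$. Update (3.1) with $\alpha x=p+\sqrt t\,y$, where $t>0$ is small. Node 2 wins, so all three nodes move.

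The derivative of $v\mapsto v/\|v\|$ at $2p+\sqrt t\,y$ is a positive multiple of the orthogonal projection along that vector. Hence, as $\varepsilon\to0$, the matrix $\varepsilon^{-2}D(m_\varepsilon')$ tends to a positive multiple of
$$D-\frac{t}{4+t\|y\|^2}[\rho,\rho].$$
This matrix therefore lies in $\overline P$ for small $t$. Since $\|y\|$ depends continuously on $D$, the same holds for every $D\in\overline P$.

Consequently every normal satisfies $\beta(\rho,\rho)\le0$. Letting $\rho$ tend to $-\delta_1$ and to $-\delta_3$, we obtain
$$w_{12}+w_{13}\le0,\qquad w_{13}+w_{23}\le0.$$
These two sums are $M_{31}$ and $M_{13}$, which are nonnegative by Lemma 2.2. Also $-w_{23}=M_{12}\ge0$. Thus $w\cdot E=-w_{13}F(E)$ for all $E\in\mathcal E$, with $w_{13}>0$.

Let $D\in\overline P$ and $D'\in\mathcal D$ satisfy $F(D')\le F(D)$. The Bony–Brezis theorem applies to the constant field $D'-D$, and convexity of $\mathcal D$ gives $D'\in\overline P$. If $F$ takes a positive value on $\overline P$, scaling now gives $\overline P=\mathcal D$. Otherwise, scaling gives (3.2) with $\overline P$ in place of $P$. Lemma 2.3 completes the proof. □

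**Theorem 3.2.** *If $N\ge4$ is not divisible by $3$, then $P=\mathcal D$.*

*Proof.* The set $C=\{1,4,7,\dots\}\cap I$ is a code. We first show that every normal has $s_1=\dots=s_N=0$.

(i) If $N\equiv2\pmod3$, then $\{2,5,\dots,N\}$ is a second code, disjoint from $C$. By (2.4), all $s_i$ are nonnegative, and their sum is zero.

(ii) If $N\equiv1\pmod3$, put $s_0=0$. For $j\in C$ with $j<N$, Lemma 2.2 gives
$$s_{j+2}-s_{j-1}=\sigma_{j+1}-\sigma_j\le0,\qquad s_{j+2}\ge0.$$
Hence $s_3=s_6=\dots=0$. The same argument from the other end gives $s_{N-2}=s_{N-5}=\dots=s_2=0$. Finally $s_j=\sigma_j=0$ for $j\in C$.

Thus every normal at $D$ is orthogonal to $L_uD$ for all $u$. By Lemma 2.1(a), it is also orthogonal to $E=[\chi_j,\delta_l]$ for $j\in C$ and $l\notin C$. By the Bony–Brezis theorem, the flows of the linear field $L_u$ and of the constant field $E$ locally preserve $\overline P$ in both time directions. Therefore, for $D\in\overline P$ and all small $u$ and $|t|$,
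$$e^{L_u}\big(e^{-L_u}D+tE\big)=D+te^{L_u}E\in\overline P.$$

Suppose that $w$ is a normal at $D$. Then $\sum_{i<n}w_{in}E_{in}e^{u_i+u_n}=0$ for all small $u$. These exponentials are linearly independent, so $w_{in}=0$ whenever $E_{in}\ne0$. Varying $j$ and $l$, we find that $w_{il}=0$ whenever $l\notin C$ and the nodes $i,l$ lie in different blocks.

In particular, $w_{13}=0$ and $w_{2i}=0$ for $i\ge3$. Formula (2.1) now gives
$$M_{12}=M_{13}=0,\qquad M_{1l}=w_{1l}\ \ (l\ge4),\qquad M_{21}=-\sum_{l\ge4}w_{1l}.$$
All these entries are nonnegative, so all vanish. Lemma 2.1(b) and (c) give $w=0$, a contradiction. Hence $\overline P=\mathcal D$, and Lemma 2.3 applies. □

For the remaining lengths, we construct a configuration from whose neighborhood every shape is forced.

**Theorem 3.3.** *If $N\ge6$ is divisible by $3$, then $P=\mathcal D$.*

*Proof.* Let $\zeta=(1,-1,2,0,\dots,0)\in\mathbb R^N$.

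(i) *The matrix $[\zeta,\zeta]$ is a limit in $\mathcal E$ of elements of $P$.*

Let $\mathcal Y$ be the closure of $\{z\in(\mathbb R^{N-1})^N:D(z)\in P\}$. It is invariant under similarities. Suppose that $j$ is the unique node for which $z_j$ is nearest to a point $y$, and let $0<\lambda\le1$. The *move* $(y,\lambda)$ produces $z'$ by replacing $z_i$ with $z_i+\lambda(y-z_i)$ for $i\in N_1(j)$.

We claim that moves preserve $\mathcal Y$. By continuity, we may assume that $D(z)\in P$, that $\lambda<1$, and that $z'$ is affinely independent. The last requirement excludes only finitely many $\lambda$. Update (3.1) with $\alpha x=\frac{\lambda}{1-\lambda}(p+\varepsilon y)$. Since all $\|z_i\|$ are equal, $j$ is the unique winner, and
$$m'_\varepsilon(i)=p+\varepsilon z'_i+O(\varepsilon^2).$$
Hence $D(z')\in\overline P$, which proves the claim.

Let $c_j$ be the continuous map that copies the value at node $j$ to its neighbors. On tuples with distinct entries it is the move $(z_j,1)$, so it also preserves $\mathcal Y$.

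We now work in a coordinate plane. Fix $\eta>0$, put $v=(0,\eta)$ and $q_n=(\zeta_n,2n\eta)$ for $1\le n\le4$, and set
$$Y_n=(q_1,\dots,q_{n-1},q_n,\dots,q_n,q_n+v).$$
Applying $c_1,\dots,c_{N-2}$ in this order to a tuple $z$ with $D(z)\in P$ gives a tuple similar to $Y_1$. Thus $Y_1\in\mathcal Y$. Starting from $Y_n\in\mathcal Y$ with $n\le3$, perform the following moves.

1. Use $(q_n+3v,\frac12)$. Now $z_N$ is at the height of $q_{n+1}$, and $z_{N-1}$ is directly below it and higher than all remaining points.
2. Use moves $(y,\frac12)$ with $y$ at the height of $z_N$ and $\|y-z_N\|\le\eta$. Node $N$ is always nearest, and $z_{N-1}$ stays directly below $z_N$. Finitely many such moves bring $z_N$ to $q_{n+1}$ and $z_{N-1}$ arbitrarily close to it.
3. Use $(z_{N-1},\lambda)$ with $\lambda<1$ close to $1$. This brings $z_{N-2}$ arbitrarily close to $q_{n+1}$. The point $z_N$ remains strictly highest and lies directly below $q_{n+1}$.
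4. Use $(q_{n+1}+v,1)$, for which node $N$ is nearest.

In the limit, $\mathcal Y$ contains $Y_n$ with its last three entries replaced by $q_{n+1}$, $q_{n+1}+v$, $q_{n+1}+v$. Applying $c_{N-2},c_{N-3},\dots,c_{n+2}$ gives $Y_{n+1}$. The one exception is $(n,N)=(3,6)$, where this list is empty and we already have $(q_1,q_2,q_3,q_4,q_4+v,q_4+v)$. In either case, the tuple obtained at $n=3$ tends to $((\zeta_i,0))_{i\in I}$ as $\eta\to0$. This proves (i).

(ii) *Every nonzero positive $w$ satisfies $\beta(\zeta,\zeta)<0$.*

The set $\{2,5,\dots,N-1\}$ is a code, so $M_{21}=M_{23}=0$. Put $a=\delta_1+\delta_3$ and $b=\chi_6+\chi_9+\dots+\chi_N$. Then
$$\delta_2=\chi_1+\chi_3+b-\mathbf 1,\qquad a=\mathbf 1-\delta_2-\delta_4-b,\qquad \chi_1+\chi_3-a=2\delta_2+\delta_4.$$
Using these identities in turn, we get
$$\beta(\delta_2,a)=-\beta(\chi_1+\chi_3,\delta_2+\delta_4)-\beta(b,2\delta_2+\delta_4).$$
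The right side is a nonnegative combination of off-diagonal entries of $M$. Since $a=\chi_2-\delta_2$ and $\beta(\chi_2,a)=0$, it follows that $\beta(a,a)\le0$.

Put $\mu=\sum_{l\ge4}M_{1l}$. Three applications of (2.2), together with positivity and the zero row sums, give
$$\begin{aligned}M_{13}&\le M_{13}+M_{14}+M_{15}=M_{41}+M_{42}\\&\le M_{41}+M_{42}+M_{43}=M_{23}+M_{24}+M_{25}\\&\le-(M_{21}+M_{22})=-(M_{11}+M_{12}+M_{13})=\mu.\end{aligned}$$
Since $\zeta=2a-\chi_1$, we obtain
$$\beta(\zeta,\zeta)=4\beta(a,a)-4(M_{12}+\mu)+(M_{13}+\mu)\le-4M_{12}-2\mu.$$
If the right side is zero, the first row of $M$ vanishes, and Lemma 2.1(b) and (c) give $w=0$. This proves (ii).

(iii) Let $K$ be the convex cone generated by the matrices $-[\chi_j,\delta_l]$ with $j\ne l$. Its dual cone consists of the positive $w$. By (ii) and the separation theorem, $-[\zeta,\zeta]$ is an interior point of $K$. By (i), there is $D\in P$ such that $-D$ is an interior point of $K$.

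Let $D'\in\mathcal D$ be arbitrary. For small $\lambda>0$ we have $\lambda D'-D\in K$. All normals are positive, so the Bony–Brezis theorem applies to this constant field. The segment from $D$ to $\lambda D'$ lies in $\mathcal D$, and hence $\lambda D'\in\overline P$. Thus $\overline P=\mathcal D$, and Lemma 2.3 applies. □

We can now state the classification.

**Theorem 3.4.** *Consider the model* (i)–(iv) *with $\dim H\ge N\ge3$. Let $P$ be a nearly absorbing shape condition other than $\emptyset$ and $\mathcal D$. Then $N=3$, and $P$ lies between the two conditions*
$$\langle m(1)-m(2),m(3)-m(2)\rangle<0\quad\text{and}\quad\langle m(1)-m(2),m(3)-m(2)\rangle\le0.$$

Note that these two conditions are nearly absorbing by [6, Theorem 3.1] and the remark following it. In particular, the right angle in that theorem cannot be replaced by any other angle in $(0,\pi)$.

*Proof.* Theorems 3.2 and 3.3 exclude $N\ge4$, and Theorem 3.1 gives the conclusion for $N=3$. □

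## 4. State preservation without the sign assumptions

We now remove (1.1) and (1.3). The next theorem covers arbitrary conditions on distinct values, with no invariance assumption. It uses inputs of a single length, and the dimension need not grow with $N$.

**Theorem 4.1.** *Consider the model* (i)–(iv) *with $\dim H\ge3$, $N\ge3$ and $0<\alpha<1$. For any two injective model functions $m_0$ and $m_*$, there is a finite sequence of unit inputs, each with a unique winner, that transforms $m_0$ exactly into $m_*$.*

Note that the bound on $\alpha$ cannot be raised. If $\alpha>1$ and $\|x\|=1$, every moved value lies within the angle $\arcsin(1/\alpha)$ of $x$. Hence every updated state satisfies
$$\max_i\langle m(i),m(i+1)\rangle\ge1-2/\alpha^2>-1,$$
and no state near $(p,-p,p,\dots)$ is the result of an update. We do not treat $\alpha=1$ or $\dim H=2$.

*Proof.* By passing to a subspace, we may assume that $3\le\dim H<\infty$.

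For $x\in S$, the origin lies inside the sphere $S+\alpha x$, so $T_x$ is a diffeomorphism of $S$. It fixes $\pm x$, strictly decreases the angle to $x$ of every other point, and preserves the order of these angles. Therefore $T_x^nz\to x$ for $z\ne-x$, and $T_x^{-n}z\to-x$ for $z\ne x$. Also, a unique winner remains the unique winner when the same input is repeated. Let $U_{j,x}$ be the diffeomorphism of $S^N$ that applies $T_x$ at the nodes of $N_1(j)$.

Let $\Omega$ be the open set of injective states. Here *reachable* means reachable by finitely many unit inputs with unique winners. Call $G\subset\Omega$ *invariant* if it contains every injective state reachable from one of its elements. A fixed input sequence with unique winners acts as a local homeomorphism on states. Thus the interior of an invariant set is invariant.

In (i)–(iv) below, $G$ is a nonempty invariant set, $B=\Omega\setminus G$, closures are taken in $S^N$, and
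$$Z=\{m\in S^N: m(1)=-m(2)\}.$$

(i) *Operations on the closures.* If $j$ is the unique winner for $(m,x)$, then
$$m\in\overline G\ \Longrightarrow\ U_{j,x}m\in\overline G,\qquad U_{j,x}m\in\overline B\ \Longrightarrow\ m\in\overline B. \tag{4.1}$$
To see this, approximate the given state by elements of $G$ or $B$, and perturb $x$ so that the other end of the update is injective. This is possible because $T_x$ is injective and, for fixed $z,z'$, the equation $T_xz=z'$ has at most two solutions $x\in S$.

Let $c_j$ again copy $m(j)$ to the neighbors of $j$, and let $c_j^-$ give them the value $-m(j)$. For $m\in G$, repeat an input $x$ near $m(j)$ that is antipodal to no value of $m$. Passing to the limit and then letting $x\to m(j)$ gives $c_jm\in\overline G$.

For $m\in B$ and $x=m(j)$, node $j$ is the only node with value $x$ in each state $U_{j,x}^{-n}m$. By (4.1), these states lie in $\overline B$, and they tend to $c_j^-m$. By continuity,
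$$c_j\overline G\subset\overline G,\qquad c_j^-\overline B\subset\overline B.$$

(ii) *If $B\ne\emptyset$, then $Z\subset\overline B$.* Let $A_{j,p}$ be the map that gives node $j$ the value $p$ and its neighbors the value $-p$. Fix $m\in B$ and $j$, and put
$$O=\{m(i):i\notin N_1(j)\},\qquad Y=\{p\in S:A_{j,p}m\in\overline B\}.$$
The set $Y$ is closed, and by (i) it contains $m(j)\notin O$.

Let $p\in Y\setminus O$ and let $x$ be near $p$. The state $U_{j,x}^{-1}A_{j,p}m$ is near $A_{j,p}m$, so its unique winner for $x$ is $j$. By (4.1), it lies in $\overline B$. Applying $c_j^-$ shows that $T_x^{-1}p\in Y$. The derivative of $x\mapsto T_x^{-1}p$ at $x=p$ is $-\alpha$ times the identity, so $Y$ contains a neighborhood of $p$.

Since $\dim H\ge3$, the set $S\setminus O$ is connected and dense. Hence $Y=S$. By continuity, every $A_{j,p}$ maps $\overline B$ into itself. Given $z\in Z$, apply $A_{j,-z(j+1)}$ for $j=N-1,N-2,\dots,1$ to any element of $B$. The result is $z$.

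(iii) *The set $G$ meets $Z$.* Applying $c_1,\dots,c_{N-2}$ to an element of $G$ gives $(p,\dots,p,q)\in\overline G$ with $q\ne p$. For $x\ne-p$ near $-p$, node $N$ is the unique winner. Repeating this input gives $(p,\dots,p,x,x)\in\overline G$ in the limit. Apply $c_{N-1},\dots,c_3$, an empty list if $N=3$, and let $x\to-p$. We obtain
$$(p,-p,\dots,-p)\in\overline G.$$

Put $\lambda_\pm=(1\pm\alpha)^{-1}$. The derivative of $(x,y)\mapsto(T_yT_xp,\,T_yT_x(-p))$ at $(p,p)$ is
$$(u,v)\longmapsto\big(\alpha\lambda_+(\lambda_+u+v),\ \alpha\lambda_-(\lambda_-u+v)\big),\qquad u,v\perp p. \tag{4.2}$$
It is invertible because $\lambda_+\ne\lambda_-$.

Take $m\in G$ sufficiently close to $(p,-p,\dots,-p)$. Take $p'$ sufficiently close to $p$, with $-p'\notin\{m(3),\dots,m(N)\}$. By the implicit function theorem, there are $x,y$ near $p$ such that $T_yT_x$ sends $m(1)$ to $p'$ and $m(2)$ to $-p'$. Node 1 wins both times, since all other values stay near $-p$. The resulting state is injective, so it belongs to $G\cap Z$.

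(iv) *The set $G$ has nonempty interior.* Start from a state in $G\cap Z$, and let $p$ be its value at node 1. At any state, let $V_i$ be the space of tangent vectors to $S^N$ that vanish at the nodes greater than $i$. For each $i=2,\dots,N$, we construct an input sequence with unique winners and an injective final state, such that the derivative of the final state with respect to the inputs has range containing $V_i$.

For $i=2$, use the inputs $p,p$ and (4.2). Suppose that the sequence for some $i<N$ ends at $m$. Append an input $x$ near $m(i)$ such that $i$ is the unique winner, the new state is injective, and $\langle m(i+1),x\rangle\ne-\alpha$.

The map $U_{i,x}$ acts by a diffeomorphism in each coordinate, so its derivative carries $V_i$ onto $V_i$. Variations of $x$ produce vectors in $V_{i+1}$. Their component at node $i+1$ is a positive multiple of the orthogonal projection from $x^\perp$ to $(T_xm(i+1))^\perp$. This projection is invertible because $\langle T_xm(i+1),x\rangle\ne0$. Hence the new range contains $V_{i+1}$.

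For $i=N$, the map from the inputs to the final state is a submersion at the constructed sequence, which proves (iv).

Finally, let $G$ be the set of injective states reachable from $m_0$. By (iv), its interior is a nonempty invariant set, and by (iii) this interior meets $Z$. If $B=\Omega\setminus G$ were nonempty, (ii) would make an interior point of $G$ a limit of points of $B$, which is impossible. Thus $G=\Omega$, and $m_*$ is reachable. □

Theorem 4.1 applies to the numerical example of [6], where $\alpha=0.8$ and the inputs are uniform on $[-1.05,1.05]^3$. Since the winners are unique, nearby input sequences give nearby results. With independent inputs, every nonempty open set of states is therefore reached with positive probability from every injective state. So when (1.2) is used to assess the progress of learning in that example, as proposed in [6], its validity at all nodes does not guarantee that it will persist. Under the sign assumptions, Theorem 3.4 shows that it is, up to right angles, the only nontrivial shape condition that is nearly absorbing in every inner product space.
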